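# The optimal rank of self-scaled models of smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration bound of Choi and Lee for a self-scaled optimization problem (SOP) depends on the symmetric cone only through its rank. We determine how far the choice of formulation can lower that rank for smooth strongly convex functions. Fix a dimension $d$ and a condition number $\kappa>1$, and put $L=\log(1/\epsilon)$. Up to an affine term, every $C^2$ function with $I\preceq\nabla^2f\preceq\kappa I$ is within $\epsilon$, on the unit cube, of the value function of an SOP over $\mathcal O(L/\log L)$ second-order cones. For one such function, every symmetric cone, whatever its dimension, needs rank $\Omega(L/\log L)$, and linear and semidefinite formulations need rank at least a power of $1/\epsilon$. On the best formulation, the Choi–Lee method with its default step therefore takes $\Theta(L^{3/2}(\log L)^{1/2})$ iterations in the worst case. These bounds concern ranks and iterations. The dimension of the cone remains a power of $1/\epsilon$.

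**MSC:** 90C51; 90C25; 52A27

**Keywords:** Euclidean Jordan algebra; self-scaled optimization problem; extended formulation; second-order cone; lower bound; iteration bound

## 1 Introduction and preliminaries

Interior-point methods solve linear optimization problems over a symmetric cone in a number of iterations governed by the rank $r$ of the cone. This theory goes back to Nesterov and Todd [1]. For large-update methods based on kernel functions, Vieira [2] and Choi and Lee [3] proved the bound $\mathcal O(\sqrt r\log r\log(r/\epsilon))$.

In linear optimization (LO) and semidefinite optimization (SDO), the rank controls the dimension. In the setting of [3] it does not, because a second-order cone has rank two in every dimension. One can therefore try to improve the bound by choosing a cone of large dimension and small rank.

A smooth convex function of $d$ variables is approximated within $\epsilon$ by $\mathcal O(\epsilon^{-d/2})$ linear inequalities (see Dudley [4]). Much smaller formulations are known for special functions. Ben-Tal and Nemirovski [5] approximated a quadratic constraint in fixed dimension with $\mathcal O(\log(1/\epsilon))$ linear inequalities and showed that this order is optimal for LO. Fawzi *et al.* [6] treated the logarithm, and Helton and Nie [7] gave exact SDO formulations of positively curved semialgebraic sets. For random polytopes in a ball, Kwan *et al.* [8] showed that auxiliary variables save a square root. For general smooth strongly convex functions, we know of no earlier rank bound below a power of $1/\epsilon$.

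In the other direction, the counting method of Rothvoß [9] has been extended to SDO by Briët *et al.* [10] and Averkov *et al.* [11], and to symmetric and other cones by Brown *et al.* [12]. These counts depend on the dimension of the cone. Fawzi [13] and Saunderson [14] found obstructions that apply to second-order cones of any dimension, but they concern exact formulations with factors of bounded rank.

In this paper, we show that for fixed dimension and condition number, the worst-case rank needed to model a $C^2$ strongly convex function on a cube is
$$\Theta\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)$$
(Theorems 2.1 and 3.1). Thus an arbitrary function of this kind has a second-order cone model whose rank is of smaller order than that of the best LO model of a parabola. Our models have real data, and we make no claim about arithmetic cost.

The upper bound rests on the correspondence between formulations and factorizations due to Yannakakis [15] and Gouveia *et al.* [16]. The new step is to use each cone at many scales. The resulting errors are removed by the averaging argument behind Rådström's cancellation law [17]. The lower bound first reduces the dimension of the cone by a Neumann series, as Bachmayr and Cohen [18] do for parametric elliptic equations. It then counts as in [9, 10].

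Section 2 constructs the models. Section 3 proves the lower bound and applies both results to the algorithm of [3].

We now recall some facts from [19]. Let $V$ be a Euclidean Jordan algebra with identity $e$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and cone of squares $\overline\Omega$. Let $\Omega$ be the interior of this cone.

- The automorphisms of the cone act transitively on $\Omega$. Each face of $\overline\Omega$ is the cone of squares of a subalgebra. The gradient of $\log\det x$ is $x^{-1}$.
- $V$ is an orthogonal sum of simple ideals. A simple algebra of rank $\rho\ne2$ has dimension at most $3\rho^2$. Up to isomorphism, there are at most five simple algebras of any given dimension.
- A simple algebra of rank two is $\mathbb Re\oplus H$, where $H=e^\perp$ and $H\circ H\subset\mathbb Re$. Its cone is a second-order cone, and the inverse of $x=x_0e+u$ is $(x_0e-u)/\det x$.

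Consider an SOP whose right-hand side $b(z)$ is an affine function of $z\in\mathbb R^d$:
$$(\mathrm P_z)\qquad \tilde f(z):=\inf\{\langle c,x\rangle \mid Ax=b(z),\ x\in\overline\Omega\}.$$

**Definition 1.1** The family $(\mathrm P_z)$ is an *$\epsilon$-model* of $f$ if $|\tilde f-f|\le\epsilon$ on $[0,1]^d$. Its rank and dimension are those of $V$.

Models can be combined. Minimizing $\sum_{i=1}^nf_i(z_i)$ over $z_i\in[0,1]^d$ under linear equations becomes a single SOP with error at most $n\epsilon$. Its rank is the sum of the ranks of the models plus $2dn$.

**Definition 1.2** For $d\ge1$ and $\kappa>1$, let $\mathcal F$ be the class of $f\in C^2(\mathbb R^d)$ with $f(0)=0$, $\nabla f(0)=0$ and $I\preceq\nabla^2f\preceq\kappa I$.

Throughout, $L=\log(1/\epsilon)$, and $\epsilon$ is sufficiently small. The letter $C$ denotes constants that depend only on $d$ and $\kappa$ and may change from line to line. The symbol $o(1)$ refers to $\epsilon\to0$.

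## 2 Slack functions and models of small rank

Fix $f\in\mathcal F$, with conjugate $f^*$. For $\xi,\eta\in\mathbb R^d$, put $z_\xi=\nabla f^*(\xi)$ and define the slack function
$$S(\xi,\eta)=f(z_\xi)+f^*(\eta)-\langle\eta,z_\xi\rangle=f^*(\eta)-f^*(\xi)-\langle\nabla f^*(\xi),\eta-\xi\rangle .$$
Since $\kappa^{-1}I\preceq\nabla^2f^*\preceq I$,
$$\frac{|\xi-\eta|^2}{2\kappa}\le S(\xi,\eta)\le\frac{|\xi-\eta|^2}{2}.\tag{1}$$
Both partial gradients of $S$ have norm at most $|\xi-\eta|$. Hence $\sqrt S$ is $\sqrt\kappa$-Lipschitz in each variable.

Let $B\ge10$ be an integer, large in terms of $d$ and $\kappa$, and put
$$T=B^d,\qquad h_t=6\kappa\sqrt d\,B^{-t},\qquad a_t=100\kappa d\,h_t^2,\qquad X=h_{T-1}\mathbb Z^d\cap[-h_0/2,h_0/2]^d .$$
We shall factorize $S$ on $X\times X$ through $CB^d$ second-order cones.

For a map $Y$ from a subset of $X$ to a Euclidean space, write
$$\|Y\|_t=\max\{\sup|Y|,\ h_t\operatorname{Lip}Y\}.$$
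We use three elementary properties.

- For scalar $g$, we have $\|gY\|_t\le2\|g\|_t\|Y\|_t$.
- The same bound holds for the extension of $gY$ by zero to $X$, if $g$ is defined on $X$ and vanishes outside the domain of $Y$.
- A sum or direct sum of maps with pairwise disjoint supports has norm at most twice the largest of their norms. Here the support is the set where the map is nonzero.

### 2.1 Decomposition of the slack function

A *node* of level $t\in\{0,\dots,T\}$ is a pair $\nu=(t,v)$ with $v\in h_t\mathbb Z^d$. Define
$$\phi_\nu(\eta)=\prod_{i=1}^d\Big(1-\frac{|\eta_i-v_i|}{h_t}\Big)_+,\qquad \varrho_\nu(\xi)=\sqrt{S(\xi,v)/a_t},\qquad W_\nu=\{\xi\mid\varrho_\nu(\xi)\le5B\}.$$
The function $\varrho_\nu$ is $h_t^{-1}$-Lipschitz and is at most $1/10$ where $\phi_\nu>0$. The set $W_\nu$ lies within distance $CBh_t$ of $v$.

The *parents* of $\nu$ are the nodes $\nu'=(t-1,v')$ with $\phi_{\nu'}(v)>0$. They satisfy
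$$|\varrho_{\nu'}-\varrho_\nu/B|\le1/10.\tag{2}$$
Call $\nu$ *active* if $t\ge1$ and $\phi_\nu$ does not vanish identically on $X$.

Let $\chi(y)$ equal $0$ on $[0,1]$, $(y-1)^2/2$ on $[1,2]$, and $y-3/2$ for $y\ge2$. Put
$$F_\nu=a_t\chi(\varrho_\nu^2),\qquad Z_\nu=\min\{1,(\varrho_\nu-3)_+\}.$$
For $t\ge1$, summing over the parents, put
$$g_\nu=F_\nu-\sum_{\nu'}\phi_{\nu'}(v)F_{\nu'},\qquad \zeta_\nu=Z_\nu-\sum_{\nu'}\phi_{\nu'}(v)Z_{\nu'}.$$

**Lemma 2.1** *For $\xi,\eta\in X$, with sums over the active nodes,*
$$\Delta(\xi,\eta):=\sum_\nu\phi_\nu(\eta)g_\nu(\xi)=S(\xi,\eta)-\tfrac32a_T\mathbf 1_{\xi\ne\eta},\qquad \sum_\nu\phi_\nu(\eta)\zeta_\nu(\xi)=\mathbf 1_{\xi\ne\eta}.\tag{3}$$
*For each active $\nu$ of level $t$, there is $G_\nu\in[a_{t-1},\frac32a_{t-1}]$ such that $\alpha_\nu=1-g_\nu/G_\nu$ has the following properties.*

(i) *$|\alpha_\nu|\le1$. Moreover, $\alpha_\nu=1$ where $\varrho_\nu\le1$, and $1-\alpha_\nu^2\ge B^{-2}$ where $\varrho_\nu\ge2$.*

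(ii) *$\zeta_\nu=0$ where $\varrho_\nu\le3$, and $\alpha_\nu=\zeta_\nu=0$ outside $W_\nu$.*

(iii) *$\|\alpha_\nu\|_t$, $\|(1-\alpha_\nu^2)^{1/2}\|_t$ and $\|\zeta_\nu\|_t$ are at most $C$.*

*Proof* The functions $\phi_\nu$ of one level are the basis functions of multilinear interpolation. They sum to one, and they reproduce affine functions and the functions $\phi_{\nu'}$ of the preceding level. Hence both sums in (3) telescope over the levels.

Level $0$ contributes nothing, since $\varrho_\nu(\xi)<1$ for each node of that level with $\phi_\nu(\eta)>0$. At level $T$, only $\nu=(T,\eta)$ contributes. For this node, (1) gives $\varrho_\nu(\xi)\ge B/C\ge4$ when $\xi\ne\eta$. This proves (3).

Since $S(\xi,\eta)-f^*(\eta)$ is affine in $\eta$,
$$\sum_{\nu'}\phi_{\nu'}(v)S(\xi,v')=S(\xi,v)+\delta_\nu$$
with $\delta_\nu$ independent of $\xi$. Taking $\xi=v$ shows that $0\le\delta_\nu\le a_{t-1}/200$. The function $\bar\chi(y)=y-\chi(y)$ increases from $0$ to $3/2$, and
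$$g_\nu=a_{t-1}\sum_{\nu'}\phi_{\nu'}(v)\bar\chi(\varrho_{\nu'}^2)-a_t\bar\chi(\varrho_\nu^2)-\delta_\nu .\tag{4}$$
From (2) and (4) we obtain:

- if $\varrho_\nu\le0.9B$, then $g_\nu=a_t\chi(\varrho_\nu^2)$;
- if $\varrho_\nu\ge0.5B$, then $g_\nu\ge a_{t-1}/10$;
- if $\varrho_\nu\ge2B$, then $g_\nu=G_\nu:=\frac32(a_{t-1}-a_t)-\delta_\nu\ge1.48a_{t-1}$.

Also $g_\nu\le\frac32a_{t-1}$, so $0\le g_\nu/G_\nu\le1.02$. Where $\varrho_\nu\ge2$, we have $g_\nu\ge2.5a_t$. Now (i) follows from $1-\alpha_\nu^2=(g_\nu/G_\nu)(2-g_\nu/G_\nu)$. Property (ii) follows from (2) and the third case above.

The functions $y\mapsto\chi(y^2)^{1/2}$ and $y\mapsto\bar\chi(y^2)$ are Lipschitz. The first case above shows that $\sqrt{g_\nu}$ is locally $C$-Lipschitz where $\varrho_\nu<0.9B$. By (4), $g_\nu$ is $Ch_{t-1}$-Lipschitz, so the second case gives the same conclusion where $\varrho_\nu>0.5B$. Thus $\sqrt{g_\nu}$ is $C$-Lipschitz on $\mathbb R^d$, which gives the first two bounds in (iii). The third is immediate from the definition. □

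### 2.2 Sharing cones between levels

Separate cones for separate levels would give about $TB^d$ cones. The next lemma allows us to replace this product by a sum. Each colour will correspond to one cone. Put
$$m=4d+12,\qquad \gamma=B^{-2d-5},\qquad\text{so that}\quad B^{2-m}=\gamma^2 .$$

**Lemma 2.2** *The active nodes can be coloured with $k\le CB^d$ colours so that any two distinct nodes $\nu,\nu'$ of the same colour, with levels $t\ge t'$, satisfy the following:*

(i) *$t\equiv t'\pmod m$;*

(ii) *if $t=t'$, then $W_\nu\cap W_{\nu'}=\emptyset$;*

(iii) *if $t>t'$, then $\varrho_{\nu'}\ge3$ on $W_\nu$.*

*Proof* Use a separate palette for each residue modulo $m$, and colour greedily in order of increasing level. A node $(t,v')$ that violates (ii) with $\nu=(t,v)$ has $|v-v'|\le CBh_t$. There are at most $CB^d$ such nodes. A node $(t',v')$ that violates (iii) has $|v-v'|\le Ch_{t'}+CBh_t\le Ch_{t'}$. There are at most $C$ such nodes on each level. Thus $mC(B^d+T)$ colours suffice. □

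Nodes of the same colour will interfere with one another. We measure the interference by a local Lipschitz version of the factorization norm through Hilbert space. For a matrix $E$ on $X\times X$, let
$$\mathcal N(E)=\max_{\nu=(t,v)\text{ active}}\ \inf\Big\{h_t^{-2}\|P\|_t\|Q\|_t\ \Big|\ E(\xi,\eta)=\langle P(\xi),Q(\eta)\rangle\text{ for }\xi,\eta\in X\cap W_\nu\Big\},$$
where $P$ and $Q$ are defined on $X\cap W_\nu$. Rescaling factors to have equal norms and taking direct sums shows that $\mathcal N$ is subadditive. We write $[Y](\xi,\eta)=|Y(\xi)-Y(\eta)|^2$.

**Lemma 2.3** *Let $1\le s\le t\le T$. Suppose that the scalar functions $b_i$ on $X$ have pairwise disjoint supports, and so do the $b_i'$. If $\|b_i\|_s$, $\|b_i'\|_t$ and $\|Y_i\|_s$ are at most one, then the matrix*
$$E(\xi,\eta)=h_t^2\sum_ib_i(\xi)b_i'(\eta)[Y_i](\xi,\eta)$$
*satisfies $\mathcal N(E)\le CB^2h_t/h_s$.*

*Proof* Fix an active node $\nu$ of level $n$, and put $\rho=\min\{1,Bh_n/h_s\}$. After subtracting a constant from each $Y_i$, we have $|Y_i|\le C\rho$ on $X\cap W_\nu$. On this set, $E=h_t^2\langle P(\xi),Q(\eta)\rangle$ with
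$$P=\bigoplus_ib_i\big(|Y_i|^2/\rho,\ \rho,\ -2Y_i\big),\qquad Q=\bigoplus_ib_i'\big(\rho,\ |Y_i|^2/\rho,\ Y_i\big).$$
The vectors in parentheses are bounded by $C\rho$ and are $C/h_s$-Lipschitz. Hence $\|P\|_n\le CBh_n/h_s$ and $\|Q\|_n\le CBh_n/h_t$. □

Put $\omega_t=(2B)^{-2\lfloor(t-1)/m\rfloor}$. For each colour $l$, define
$$\beta_l=\sum_{\nu=(t,v)\text{ of colour }l}G_\nu\phi_\nu/\omega_t\ \ge0 .$$
Let $\mathcal K$ be the set of all matrices on $X\times X$ of the form
$$\sum_{l=1}^k\beta_l(\eta)\big(1-\langle u_l(\xi),u_l(\eta)\rangle\big),\qquad |u_l(\xi)|=1\quad(\xi\in X).\tag{5}$$
Gram matrices of unit vectors form a compact convex set, and the $\beta_l$ are fixed. Therefore $\mathcal K$ is compact and convex.

The next proposition shows that a small error can be cancelled at the price of another small error.

**Proposition 2.1** *Let $E$ have zero diagonal and $\mathcal N(E)<\gamma$. Then there is $E'$ with zero diagonal and $\mathcal N(E')<\gamma$ such that $\Delta-E+E'\in\mathcal K$.*

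*Proof* *Step 1: one node.* For an active node $\nu$ of level $t$, put $j_\nu=\min\{1,(3-\varrho_\nu)_+\}$. Choose a factorization of $E$ on $X\cap W_\nu$ with $\|P\|_t\|Q\|_t\le\gamma h_t^2$. Since $G_\nu\ge B^2h_t^2$, suitable multiples $P_\nu$ of $\zeta_\nu P$ and $Q_\nu$ of $j_\nu Q$, extended by zero, satisfy
$$\|P_\nu\|_t\le\frac1{2B},\qquad\|Q_\nu\|_t\le\frac{C\gamma}B\le\gamma,$$
and
$$\langle P_\nu(\xi),Q_\nu(\eta)\rangle=\zeta_\nu(\xi)E(\xi,\eta)/G_\nu\qquad\text{whenever }\phi_\nu(\eta)>0.\tag{6}$$
Define
$$\hat Q_\nu=\big((1-|Q_\nu|^2)^{1/2},\,Q_\nu\big),\qquad w_\nu=\alpha_\nu\hat Q_\nu+(0,P_\nu).$$
Then $|\hat Q_\nu|=1$ and $\|\hat Q_\nu-(1,0)\|_t\le2\gamma$, and $w_\nu$ vanishes outside $W_\nu$. The supports of $P_\nu$ and $Q_\nu$ are disjoint, so $|w_\nu|^2=\alpha_\nu^2+|P_\nu|^2$.

*Step 2: one colour.* Fix a colour $l$. The indices $s,t$ now run over the positive integers in its residue class. For a given $t$, the index $\nu$ runs over the nodes of colour $l$ and level $t$. Put
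$$j_t=\sum_\nu j_\nu,\qquad J_t=\sum_{s<t}j_s.$$
By Lemma 2.2, all the functions $j_\nu$ of this colour have disjoint supports. Hence
$$1-J_{t+m}^2=(1-J_t^2)(1-j_t^2).\tag{7}$$
Also $J_t=0$ for $t\le m$, and $\|J_t\|_{t-m}\le C$ for $t>m$.

For $t\le T$, define
$$y_1=\Big(1-\sum_\nu\alpha_\nu^2\Big)^{1/2},\qquad y_2=\Big(\sum_\nu|P_\nu|^2+\frac{(1-j_t^2)^2}{4B^2}\Big)^{1/2},\qquad n_t=(y_1^2-y_2^2)^{1/2}.$$
At any point, each sum has at most one nonzero term. If $\varrho_\nu\le2$ for one of these nodes, then $y_2=0$. Otherwise $y_1^2\ge B^{-2}\ge2y_2^2$. So $(y_1,y_2)$ stays in the sector $0\le y_2\le y_1/\sqrt2$, on which $(y_1^2-y_2^2)^{1/2}$ is Lipschitz. By Lemma 2.1(iii), the map
$$U_t=(1-J_t^2)\big((w_\nu)_\nu,\ n_t\big)$$
satisfies $\|U_t\|_t\le C$. By (7),
$$\omega_t|U_t|^2=\omega_t(1-J_t^2)^2-\omega_{t+m}(1-J_{t+m}^2)^2 .$$
This identity telescopes, so the maps
$$H_t=\big((\sqrt{\omega_s}\,U_s)_{s<t},\ \sqrt{\omega_t}\,(1-J_t^2)\big)$$
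take values in a unit sphere. Let $u_l=H_{t^*}$, where $t^*$ is the first index greater than $T$.

*Step 3: the resulting matrix.* Let $\nu$ have colour $l$ and level $t$, and let $\phi_\nu(\eta)>0$. Then $J_s(\eta)=1$ for $s>t$, so all blocks of $u_l(\eta)$ after level $t$ vanish. By Lemma 2.2(iii), $J_t=0$ on $W_\nu$. The only nonzero component of $U_t(\eta)$ is $w_\nu(\eta)=\hat Q_\nu(\eta)$. Hence, for every $\xi\in X$,
$$\langle u_l(\xi),u_l(\eta)\rangle=\langle H_t(\xi),H_t(\eta)\rangle-\omega_t\big(1-J_t(\xi)^2\big)+\omega_t\langle w_\nu(\xi),\hat Q_\nu(\eta)\rangle .$$
Using (6) and $J_t(\eta)=0$, we obtain
$$\frac{1-\langle u_l(\xi),u_l(\eta)\rangle}{\omega_t}=\frac{g_\nu(\xi)-\zeta_\nu(\xi)E(\xi,\eta)}{G_\nu}+R_\nu(\xi,\eta),$$
where
$$R_\nu=\frac12\alpha_\nu(\xi)[\hat Q_\nu]+\frac12\sum_{s<t}\frac{\omega_s}{\omega_t}[U_s]+\frac12[J_t^2]-[J_t].\tag{8}$$
Multiply by $G_\nu\phi_\nu(\eta)$ and sum over all active nodes. By (3), the matrix (5) equals $\Delta-E+E'$ with
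$$E'(\xi,\eta)=\sum_\nu G_\nu\phi_\nu(\eta)R_\nu(\xi,\eta).$$
Clearly $E'$ has zero diagonal.

*Step 4: the new error.* Consider the part of $E'$ that belongs to one colour and one level $t$. The functions $G_\nu\phi_\nu$ have disjoint supports, and so do the $\alpha_\nu$. Moreover, $\|G_\nu\phi_\nu\|_t\le CB^2h_t^2$.

By Lemma 2.3 with $s=t$, the first term of (8) contributes at most $CB^4\gamma^2$ to $\mathcal N(E')$. For the other terms, apply the lemma with a single index, with $b=1$, and with $b'$ proportional to $\sum_\nu G_\nu\phi_\nu$. The term with $s=t-im$ contributes at most $CB^4(4B^{2-m})^i$. The last two terms contribute at most $CB^{4-m}$. The total is at most $CB^4\gamma^2$.

There are at most $kT\le CB^{2d}$ pairs of a colour and a level. Therefore
$$\mathcal N(E')\le CB^{2d+4}\gamma^2=C\gamma/B<\gamma.\qquad□$$

### 2.3 Upper bound for the rank

**Theorem 2.1** *Every $f\in\mathcal F$ has an $\epsilon$-model over a product of at most $CL/\log L$ second-order cones. The model has dimension at most $\epsilon^{-d/2-o(1)}$. For every $z\in[0,1]^d$, both $(\mathrm P_z)$ and its dual are strictly feasible.*

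*Proof* Start with $E_0=0$ and apply Proposition 2.1 repeatedly. This gives matrices $E_n$ with zero diagonal, $\mathcal N(E_n)<\gamma$ and $\Delta-E_n+E_{n+1}\in\mathcal K$. By (3), any two distinct points of $X$ lie in a common set $W_\nu$ with $\nu$ active. So the $E_n$ are bounded. Averaging gives $\Delta+E_n/n\in\mathcal K$, and hence $\Delta\in\mathcal K$.

Put $\beta_0=\frac32a_T$, and let the vectors $u_0(\xi)$, $\xi\in X$, be orthonormal. Then
$$S(\xi,\eta)=\sum_{l=0}^k\beta_l(\eta)\big(1-\langle u_l(\xi),u_l(\eta)\rangle\big)\qquad(\xi,\eta\in X)\tag{9}$$
with unit vectors in $\mathbb R^{|X|}$. Discard every $l$ for which $u_l$ is constant.

For $x=(x_{l0},\bar x_l)_l$ with $x_{l0}\ge|\bar x_l|$, the linear forms
$$s_\eta(x)=\sum_l\beta_l(\eta)\big(x_{l0}-\langle\bar x_l,u_l(\eta)\rangle\big)$$
are nonnegative. Note that $0\in X$ and $f^*(0)=0$. Our model is
$$\tilde f(z)=\min\big\{s_0(x)\ \big|\ x_{l0}=1,\ x_{l0}\ge|\bar x_l|\ \ \forall l;\quad s_\eta(x)-s_0(x)=f^*(\eta)-\langle\eta,z\rangle\ \ \forall\eta\in X\big\}.$$

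Write $h=h_{T-1}$. For every $z\in[-1,2]^d$, some point of $X$ is within $\sqrt d\,h$ of $\nabla f(z)$. Since $s_\eta\ge0$,
$$\tilde f(z)\ge\max_{\eta\in X}\big(\langle\eta,z\rangle-f^*(\eta)\big)=f(z)-\min_{\eta\in X}S(\nabla f(z),\eta)\ge f(z)-dh^2/2 .$$

By (9), the point $(1,u_l(\xi))_l$ is feasible for $z_\xi$ and has cost $f(z_\xi)$. Since $\nabla f^*$ is $1$-Lipschitz, every point of $[-1,2]^d$ is within $\sqrt d\,h$ of some $z_\xi$, $\xi\in X$. Given $z\in[0,1]^d$, apply this to all points at distance $2\sqrt d\,h$ from $z$. It follows that $z$ is interior to the convex hull of those $z_\xi$ with $|z_\xi-z|\le3\sqrt d\,h$. Convexity and Taylor's formula give
$$\tilde f(z)\le f(z)+5\kappa dh^2.$$

The point $z$ is also a convex combination of all the $z_\xi$ with positive weights. The corresponding feasible point is strictly feasible, because no $u_l$ is constant. The equations $x_{l0}=1$ make the dual strictly feasible.

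Finally, choose the least admissible $B$ with $5\kappa dh_{T-1}^2\le\epsilon$. Then $2B^d\log B=(1+o(1))L$. Hence $k+1\le CB^d\le CL/\log L$ and $|X|\le\epsilon^{-d/2-o(1)}$. □

## 3 Lower bound and complexity analysis

Fix $N\le\epsilon^{-d}$ points $z_1,\dots,z_N\in[\frac14,\frac34]^d$ and numbers $\ell_1,\dots,\ell_N\in[0,\kappa d]$. We say that a family $(\mathrm P_z)$ *cuts out* a nonempty set $\mathcal I\subset\{1,\dots,N\}$ if $|\tilde f|\le\kappa d+1$ on $[0,1]^d$ and
$$\tilde f(z_i)\le\ell_i-\epsilon\quad(i\in\mathcal I),\qquad\tilde f(z_j)\ge\ell_j+\epsilon\quad(j\notin\mathcal I).$$
We shall show that families of small rank cut out few sets, although they may have arbitrarily many parameters. Put $\delta=\epsilon^{d+2}$ and
$$\mathcal A_j=\{x\in V\mid A(x-\delta e)=b(z_j),\ \langle c,x-\delta e\rangle=\ell_j\}.$$

### 3.1 Reduction of the dimension

**Lemma 3.1** *A family that cuts out $\mathcal I$ can be replaced by one whose rank and dimension are larger by at most one, and which has the following properties.*

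(i) *For $i\in\mathcal I$, some point of $\mathcal A_i$ has all its eigenvalues in $[\delta,2]$.*

(ii) *For $j\notin\mathcal I$, every point of $\mathcal A_j$ is at distance greater than $2\delta$ from $\overline\Omega$.*

*Proof* Add a nonnegative variable that has cost one and occurs in no equation. Then restrict the problem to the smallest face containing all points that are feasible for some $z\in[0,1]^d$. Neither operation changes $\tilde f$ on the cube. Some $z$ now has a strictly feasible point. By taking convex combinations, so does every $z\in(0,1)^d$.

Conic duality gives $s_j\in\overline\Omega$ and an affine function $\pi_j$ such that
$$\pi_j(z_j)=\tilde f(z_j),\qquad\langle x,s_j\rangle=\langle c,x\rangle-\pi_j(z)\quad\text{whenever }Ax=b(z).$$
On the cube, $\pi_j\le\tilde f\le C$. Since $\pi_j(z_j)\ge-C$ and $z_j\in[\frac14,\frac34]^d$, it follows that $|\pi_j|\le C$ on the cube.

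For $i\in\mathcal I$, choose $x_i\in\Omega$ that is feasible for $z_i$ and has cost exactly $\ell_i$. The added variable makes this possible. Apply an automorphism of the cone, and its inverse adjoint to the dual points, so that $\sum_{i\in\mathcal I}x_i=e$. Then $x_i+\delta e$ proves (i).

Moreover, $\|s_j\|\le\operatorname{tr}s_j=\sum_i\langle x_i,s_j\rangle\le CN$, so $3\delta\operatorname{tr}s_j<\epsilon$. For $j\notin\mathcal I$ and $x\in\mathcal A_j$,
$$\langle x,s_j\rangle=\delta\operatorname{tr}s_j+\ell_j-\tilde f(z_j)<-2\delta\|s_j\| .$$
This proves (ii). □

**Lemma 3.2** *Suppose that a family of rank $r\le L$ has property* (i) *of Lemma 3.1. Then $V$ has a subalgebra $V'$ of rank $r$ and dimension at most $(C_1L)^{2r+3}$ that contains, for every $i\in\mathcal I$, a point of $\mathcal A_i\cap\Omega$ of norm at most $CL^2$. Here $C_1\ge1$ depends only on $d$ and $\kappa$.*

*Proof* Let $x_i^*$ minimize $\operatorname{tr}x-\log\det x$ on $\mathcal A_i\cap\Omega$. The minimum is at most $r(2+\log(1/\delta))\le CL^2$. Hence
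$$\|x_i^*\|\le CL^2,\qquad\lambda_{\min}(x_i^*)\ge\exp(-CL^2).\tag{10}$$

Let $\mathbb Re_l\oplus H_l$, $l=1,\dots,k$, be the simple ideals of rank two. Then $2k\le r$, and $H=\bigoplus_lH_l$ has codimension at most $3r^2$. Put
$$\mathcal L=\{u\in H\mid Au=0,\ \langle c,u\rangle=0\},$$
and let $u_i=(u_{il})_l$ be the component of $x_i^*$ in $H$.

A combination $\sum_i\gamma_ix_i^*$ belongs to $\mathcal L$ if its component in $H^\perp$ vanishes and $\sum_i\gamma_i(z_i,\ell_i,1)=0$. Thus the $u_i$ span a space of dimension at most $3r^2+d+2$ modulo $\mathcal L$.

By optimality, $e-(x_i^*)^{-1}$ is orthogonal to $\mathcal L$. The formula for inverses in rank two turns this into
$$\sum_{l=1}^k\lambda_{il}\langle u_{il},w_l\rangle=0\qquad(w\in\mathcal L),\tag{11}$$
where $1/\lambda_{il}$ is the determinant of the component of $x_i^*$ in the $l$th ideal. By (10), $|\log\lambda_{il}|\le CL^2$. We can therefore split $\mathcal I$ into at most $(CL^2)^k$ groups such that, within a group, $\lambda_{il}\in(\bar\lambda_l/2,\bar\lambda_l]$ for fixed powers of two $\bar\lambda_l$.

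Fix a group, and give $H$ the inner product $\sum_l\bar\lambda_l\langle u_l,w_l\rangle$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Let $M_i$ act on $H_l$ as multiplication by $1-\lambda_{il}/\bar\lambda_l$, so that $\|M_i\|\le1/2$. Equation (11) says that $\Pi u_i=\Pi M_iu_i$. Iterating, we get
$$u_i=\sum_{a=0}^{n-1}(\Pi M_i)^a(I-\Pi)u_i+(\Pi M_i)^nu_i .\tag{12}$$

The last term lies in $\mathcal L$, and its original norm is at most $2^{-n}\exp(CL^2)$. For a suitable $n\le CL^2$, this is less than $\lambda_{\min}(x_i^*)$. Subtracting that term from $x_i^*$ therefore gives a point $x_i'\in\mathcal A_i\cap\Omega$ of norm at most $CL^2$. Its component in $H$ is the sum in (12).

The operator $\sum_{a<n}(\Pi M_i)^a$ is a polynomial of degree less than $n$ in $\lambda_{i1},\dots,\lambda_{ik}$. It has at most $n^k$ operator coefficients, which depend only on the group. The vectors $(I-\Pi)u_i$ span a space of dimension at most $CL^2$. Taking all groups together, the $H$-components of the $x_i'$ lie in a subspace of dimension at most $CL^2(CL^4)^k$.

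Let $H_l'$ be the projection of this subspace onto $H_l$, enlarged to a line if it is zero. Then $V'=H^\perp\oplus\bigoplus_lH_l'$ is a subalgebra of rank $r$ that contains every $x_i'$. Its dimension is at most $CL^3(CL^4)^{r/2}$. □

### 3.2 Lower bound for the rank

**Lemma 3.3** *Let $1\le D\le\epsilon^{-d}$ be an integer. At most $\exp(CD^2L)$ sets are cut out by families with $\dim V<D$ or with rank $r$ satisfying $(C_1L)^{2r+5}\le D$.*

*Proof* Apply Lemma 3.1. In the second case we have $r+1\le L$, and we also apply Lemma 3.2. In both cases we obtain an algebra $V'$ of dimension at most $D$, and points $x_i'\in V'\cap\mathcal A_i\cap\overline\Omega$, $i\in\mathcal I$, of norm at most $\epsilon^{-d}$.

There are at most $\exp(CD)$ isomorphism types for $V'$. For each type, fix a $\delta/(D+d+2)$-net of the ball of radius $\epsilon^{-d}$, with at most $\exp(CDL)$ points.

Among the vectors $(x_i',z_i,\ell_i,1)$, choose a basis of their span that has maximal volume. Let its indices be $i_1,\dots,i_n$, where $n\le D+d+2$. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. Let $\hat x_a$ be a net point nearest to $x_{i_a}'$.

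We claim that $j\in\mathcal I$ if and only if there are $\gamma_1,\dots,\gamma_n\in[-1,1]$ with
$$\sum_a\gamma_a(z_{i_a},\ell_{i_a},1)=(z_j,\ell_j,1),\qquad\operatorname{dist}\Big(\sum_a\gamma_a\hat x_a,\ V'\cap\overline\Omega\Big)\le\delta .$$
For $j\in\mathcal I$, the coefficients just described satisfy these conditions. Conversely, the conditions imply that $\sum_a\gamma_ax_{i_a}'$ lies in $\mathcal A_j$ and is within $2\delta$ of $\overline\Omega$. By Lemma 3.1(ii), $j\in\mathcal I$.

Thus $\mathcal I$ is determined by the type of $V'$, the indices $i_a$ and the net points $\hat x_a$. There are at most $\exp(CD^2L)$ choices. □

**Theorem 3.1** *There is one function $f\in\mathcal F$ such that, as $\epsilon\to0$, every $\epsilon$-model of $f$ over any symmetric cone satisfies*
$$r\ge\Big(\frac d8-o(1)\Big)\frac L{\log L}\qquad\text{and}\qquad\dim V\ge\epsilon^{-d/4+o(1)} .$$
*In particular, every LO or SDO model of $f$ with error $\epsilon$ has rank at least $\epsilon^{-d/8+o(1)}$.*

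*Proof* Put $f_0(z)=\frac{1+\kappa}4|z|^2$, $\epsilon_n=2^{-n}$ and $\rho_n=n\sqrt{\epsilon_n}$. For large $n$, the cube $(\frac14+\frac1{n+1},\frac14+\frac1n)^d$ contains $N_n=\epsilon_n^{-d/2+o(1)}$ disjoint balls of radius $\rho_n$. Let $z_{n,i}$ be their centres.

Apply Lemma 3.3 to these centres, with
$$\epsilon=\epsilon_n,\qquad\ell_i=f_0(z_{n,i}),\qquad D=D_n=\big\lfloor\sqrt{N_n}/\log(1/\epsilon_n)\big\rfloor.$$
For large $n$, the resulting bound is less than $2^{N_n}-1$. So some nonempty set $\mathcal I_n$ is not cut out by any family of the kind described in that lemma.

Let $\varphi$ be a smooth function supported in the open unit ball, with $\varphi(0)=1$. Define
$$f(z)=f_0(z)+\sum_{n\ge n_0}\sum_{i=1}^{N_n}\pm2\epsilon_n\,\varphi\Big(\frac{z-z_{n,i}}{\rho_n}\Big),$$
with the minus sign exactly when $i\in\mathcal I_n$. The summands have disjoint supports, which avoid the origin, and their $C^2$ norms are $\mathcal O(n^{-2})$. Since $\nabla^2f_0=\frac{1+\kappa}2I$ and $\kappa>1$, we have $f\in\mathcal F$ when $n_0$ is large.

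If $n\ge n_0$ and $\epsilon_{n+1}<\epsilon\le\epsilon_n$, every $\epsilon$-model of $f$ cuts out $\mathcal I_n$ with margin $\epsilon_n$. Therefore
$$\dim V\ge D_n,\qquad \big(C_1\log(1/\epsilon_n)\big)^{2r+5}>D_n.$$
As $D_n=\epsilon^{-d/4+o(1)}$, both bounds follow. For LO and SDO, use $\dim V\le r^2$. □

### 3.3 Iteration bound

The algorithm of [3] uses the kernel function
$$\psi(t)=\frac{t^2-1}2+\frac{\exp(p(t^{-q}-1))-1}{pq}.$$
Let $v$ now denote the Nesterov–Todd scaled iterate, so that $\langle x,s\rangle=\mu\|v\|^2$. Put $\Psi=\operatorname{tr}\psi(v)$ and $\sigma=\|\psi'(v)\|$.

The algorithm is given a strictly feasible pair with $\mu=1$ and $\Psi\le\tau$. While $r\mu\ge\epsilon$, it multiplies $\mu$ by $1-\theta$ and then performs inner iterations until $\Psi<\tau$. In each of them, the scaled primal and dual directions are orthogonal and add up to $-\psi'(v)$. The default step size is
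$$\bar\alpha=\frac1{3\big(1+3\sigma(1+pq+q)(1+p^{-1}\log3\sigma)^{(q+1)/q}\big)}.$$

We take parameters that give the best bound in [3]: $p=\max\{1,\log r\}$, $q=1$, $\tau=r$ and a fixed $\theta\in(0,1)$. Constants may now depend on $\theta$. The following facts are proved in [3] (Lemmas 2.1 and 3.2, and Theorems 3.1, 3.3 and 3.4). Throughout the run,
$$\sigma^2\ge2\Psi,\qquad\|v\|^2\le2\Psi+4r,\qquad\Psi\le\frac{2(\tau+r)}{1-\theta},\tag{13}$$
and the number of inner iterations is $\mathcal O(p\sqrt r\log(r/\epsilon))$.

The next lemma is an instance of the principle that short steps make slow progress (see Nesterov and Todd [20]).

**Lemma 3.4** *For sufficiently large $r$, every run with the above parameters and the default step has at least $C^{-1}\sqrt r\log r\log(r/\epsilon)$ inner iterations.*

*Proof* We have $\psi(t)\ge-\frac12-\log t$. The inequality of arithmetic and geometric means and (13) give
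$$\|v\|^2\ge r\exp(-1-2\Psi/r)\ge r/C .$$
At an inner iteration, $\sigma\ge1$, so $\bar\alpha\sigma\le1/(9p)$. The new duality gap is
$$\mu\big(\|v\|^2-\bar\alpha\langle v,\psi'(v)\rangle\big)\ge\Big(1-\frac{\bar\alpha\sigma}{\|v\|}\Big)\langle x,s\rangle\ge\Big(1-\frac C{p\sqrt r}\Big)\langle x,s\rangle .$$
Updates of $\mu$ do not change the gap. It starts at no less than $r/C$ and, by (13), ends at no more than $C\epsilon$. Taking logarithms proves the lemma. □

**Theorem 3.2** *Run the algorithm of* [3] *with the above parameters, the default step, accuracy $\epsilon$, and any starting pair that it admits.*

(i) *Every $f\in\mathcal F$ has an $\epsilon$-model on which, for each $z\in[0,1]^d$, the run has $\mathcal O(L^{3/2}(\log L)^{1/2})$ inner iterations.*

(ii) *For the function of Theorem 3.1, every run on every $\epsilon$-model has $\Omega(L^{3/2}(\log L)^{1/2})$ inner iterations. On an LO or SDO model, it has at least $\epsilon^{-d/16+o(1)}$.*

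*Proof* For (i), take the model of Theorem 2.1, delete redundant equations, and substitute $r\le CL/\log L$ into the upper bound of [3]. For (ii), combine Theorem 3.1 with Lemma 3.4. □

Hence, for fixed $d$ and $\kappa$, the best worst-case iteration count that a choice of symmetric cone can give this algorithm on the class $\mathcal F$ is
$$\Theta\Big(\Big(\log\frac1\epsilon\Big)^{3/2}\Big(\log\log\frac1\epsilon\Big)^{1/2}\Big).$$
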